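# FLUCTUATIONS OF MAXIMAL SUMS OVER LOWER LAYERS AND THE FAILURE OF THE LAW OF THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

Wright's law of the iterated logarithm for maximal sums over orthants is shown not to extend to lower layers, even with arbitrary centering and very evenly distributed design points. Consider designs in the $\beta$-dimensional unit cube whose empirical distribution functions approach the uniform one at a given rate $O(n^{-\delta})$, $0<\delta<1$, and independent centered errors dominated by a square integrable variable. The worst-case almost sure order of the maximal sum minus its mean is exactly $n^{1/2}(\log\log n)^{3/4}$ for $\beta=2$ and $n^{1/2}(\log n)^{(\beta-2)/(2\beta-2)}$ for $\beta\ge3$. In the plane we also determine which regularly growing discrepancy bounds guarantee the iterated logarithm order.

*AMS subject classifications.* Primary 60F15; secondary 60G15, 62G20.

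*Key words and phrases.* Lower layers, law of the iterated logarithm, discrepancy, integral regression functions.

## 1. Introduction

Fix $\beta\ge2$ and give $\Delta=[0,1]^\beta$ the coordinatewise order $\ll$. A *design* is a nonrandom sequence $\{t_k\}$ in $\Delta$, with repetitions allowed. The point $t_k$ carries an error $X_k$, and the errors are independent with mean zero. For $A\subset\Delta$ and a class $\mathscr C$ of such sets, write
$$S_n(A)=\sum_{k\le n,\ t_k\in A}X_k,\qquad S_n(\mathscr C)=\max_{A\in\mathscr C}S_n(A).$$
Let $\mathscr W$ be the class of orthants $\{s:s\ll t\}$, and let $\mathscr L$ be the class of lower layers, that is, of arbitrary unions of orthants.

Under a second moment condition and a lower bound on the average variance, Wright (1981) proved a law of the iterated logarithm for $S_n(\mathscr W)$, valid for every design. He deduced a rate for Brunk's (1970) integral regression estimator when the design distribution converges at the rate $(\log\log n/n)^{1/2}$. He also pointed out that for $\mathscr L$ even the strong law requires conditions on the design; see Wright (1979) and Smythe (1980).

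One obstacle to a law of the iterated logarithm for $\mathscr L$ is the size of the mean. For random uniform points in the square with random signs, it has order $n^{1/2}(\log n)^{3/4}$ (Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989)). We ask whether this is the only obstacle, and so we study $S_n(\mathscr L)-ES_n(\mathscr L)$. Its variance is at most that of $X_1+\dots+X_n$. For bounded errors, martingale concentration gives the iterated logarithm order along geometric subsequences and $O((n\log n)^{1/2})$ along the full sequence. We know of no earlier work that closes this gap.

We show that for evenly distributed designs the worst case lies strictly between these orders, and we determine it in every dimension. In the plane it is $n^{1/2}(\log\log n)^{3/4}$. The extremal designs can be chosen to satisfy Wright's design condition, and they do not depend on the common law of the errors. The matching upper bound uses only his moment condition.

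The example rests on a simple observation. If repeated observations at one point are spread over a tiny antichain, a layer whose boundary passes there can collect just their positive errors. Such displacements hardly change the discrepancy, yet they can steer the maximizing layer through a long prescribed list of positions.

The closest earlier work we know is that of Latała (2013). He disproved a maximal inequality for centered norms of sums by constructing a norm in which a drift hands the maximum to a new coordinate at each step. Here the class of sets and the error law are given, and the drift must come from the design. The exponent $3/4$ has the same source as in the matching theorems cited above. We use Shor's multiscale construction and Talagrand's ellipsoid theorem, on about $\log\log n$ scales.

## 2. Asymptotic behavior of the centered maximum

Our moment condition is that, for some $Y\ge0$ with $EY^2<\infty$,
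$$P[|X_k|>y]\le P[Y>y]\qquad\text{for all }k\text{ and }y\ge0.\tag{1}$$
Let $F$ be the uniform distribution function on $\Delta$ and $F_n$ the empirical distribution function of $t_1,\dots,t_n$. The *discrepancy* of these points is $d_n=n\sup_t|F_n(t)-F(t)|$.

Call a positive nondecreasing sequence $D(n)$ *admissible* if, for some $\alpha<1$ and all large $n$, the ratio $D(n)/n^\alpha$ is nonincreasing and $D(n)\ge(\log n)^{8\beta}$. Examples are $n^\alpha$ with $0<\alpha<1$, and $(n\log\log n)^{1/2}$, which corresponds to Wright's condition. Put
$$\psi(x)=(\log\log x)^{3/4}\quad(\beta=2),\qquad \psi(x)=(\log x)^{(\beta-2)/(2\beta-2)}\quad(\beta\ge3).$$
The letters $c,C$ denote positive constants, not always the same, that depend only on $\beta$.

**THEOREM 1.** *Suppose that (1) holds, $D$ is admissible and $d_n=O(D(n))$. Then*
$$S_n(\mathscr L)-ES_n(\mathscr L)=O(n^{1/2}\psi(n))\quad\text{a.s.}$$
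*If $\beta=2$, then $\psi(n)$ may be replaced by $\psi(D(n))+(\log\log n)^{1/2}$.*

**THEOREM 2.** *For each admissible $D$ there is a design with $d_n=O(D(n))$ that has the following property. If the errors are identically distributed with variance $0<\sigma^2<\infty$, and $\{b_n\}$ is any sequence of constants, then*
$$\limsup_{n\to\infty}\frac{|S_n(\mathscr L)-b_n|}{n^{1/2}\psi(D(n))}\ge c\sigma\quad\text{a.s.}$$

When $D(n)$ is at least a positive power of $n$, the two theorems match in every dimension. In the plane they also locate the point at which the iterated logarithm order is lost.

**COROLLARY.** *Let $\beta=2$, let $D$ be admissible, and let the errors be as in Theorem 2. Then $S_n(\mathscr L)-ES_n(\mathscr L)=O((n\log\log n)^{1/2})$ a.s. for every design with $d_n=O(D(n))$ if and only if*
$$\log\log D(n)=O((\log\log n)^{2/3}).$$

We do not determine the corresponding threshold for $\beta\ge3$. Theorem 2 and the Corollary are proved in Section 3.

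Three lemmas are needed for Theorem 1, of which the first is standard. Say that $f$ is *Lipschitz in the coordinates $I$* if $|f(x)-f(x')|\le\sum_{k\in I}|x_k-x'_k|$.

**LEMMA 1.** *Let $\xi_1,\dots,\xi_N$ be independent. Let $f=f(\xi)$ be Lipschitz in coordinates $I$ with $\sum_I\operatorname{Var}\xi_k\le v$.*

(a) $\operatorname{Var}f\le v$.

(b) *If $|\xi_k|\le\tau$ for all $k$, then*
$$P[|f-Ef|>C((vx)^{1/2}+\tau x)]\le2e^{-x}\qquad(x>0).$$
*For centered $\xi_k$, the same bound holds for $\max_n|\sum_{k\le n,k\in I}\xi_k|$. For $p$ such functions, each with its own $I$,*
$$E\max_i|f_i-Ef_i|\le C((v\log2p)^{1/2}+\tau\log2p).$$

(c) *If $0\le\xi_k\le\tau$ for all $k$, then for any index sets $I_1,\dots,I_p$,*
$$E\max_i\sum_{I_i}\xi_k\le2\max_i\sum_{I_i}E\xi_k+\tau\log p.$$

**PROOF.** Given the past, the $k$th increment of the Doob martingale of $f$ is a centered 1-Lipschitz function of $\xi_k$, and it vanishes for $k\notin I$. Its conditional variance is at most $\operatorname{Var}\xi_k$, and in (b) it is bounded by $2\tau$. This proves (a), and (b) follows from Freedman's (1975) inequality and a union bound. For (c), bound the exponential moments of the sums using $e^u\le1+2u$ on $[0,1]$. ∎

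Let $\lambda$ be volume and $\nu_n$ the empirical measure of the design, and put $\eta_n=\sup_{L\in\mathscr L}|\nu_n(L)-\lambda(L)|$. Since $\mathscr L$ is closed under unions and intersections,
$$|\nu_n(L\triangle L')-\lambda(L\triangle L')|\le2\eta_n\qquad(L,L'\in\mathscr L).\tag{2}$$

The *cells of mesh $1/q$* are the products of the intervals $[0,1/q],(1/q,2/q],\dots,(1-1/q,1]$. Let $L^-$ be the union of the cells contained in $L$, and $L^+$ the union of those meeting $L$. Both are lower layers. Their difference contains at most one cell from each diagonal in the direction $\mathbf 1=(1,\dots,1)$, so $\lambda(L^+\setminus L^-)\le\beta/q$.

Counting lattice paths in two-dimensional slices shows that at most $4^{q^{\beta-1}}$ lower layers are unions of cells. Each of them is a disjoint union of at most $q^{\beta-1}$ boxes. Hence $\eta_n\le\beta/q+2^\beta q^{\beta-1}d_n/n$ for every $q$, and so
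$$\eta_n\le C(d_n/n)^{1/\beta}.\tag{3}$$

Write $L_\ell^\pm$ for these approximations when $q=2^\ell$, and set $H_\ell=2^{\ell(\beta-1)}$.

**LEMMA 2.** *To each $L\in\mathscr L$ one can assign lower layers $A_\ell$, $\ell\ge1$, with $L_\ell^-\subset A_\ell\subset L_\ell^+$, so that the triple $\pi_\ell(L)=(L_\ell^-,A_\ell,L_\ell^+)$ takes at most $\exp(CH_\ell)$ values. If $\beta=2$, one can also require*
$$\sum_{\ell\ge1}4^\ell\lambda(L\triangle A_\ell)^2\le C.\tag{4}$$

**PROOF.** For $\beta\ge3$, take $A_\ell=L_\ell^-$.

For $\beta=2$, let $\Phi$ be the set of 1-Lipschitz functions on $[-1,1]$ that vanish at $\pm1$. The ellipsoid theorem, as used for the Leighton–Shor theorem in Talagrand (2014, Chapter 4), gives sets $\Phi_\ell\subset\Phi$ of cardinality at most $2^{2^\ell}$ such that
$$\sup_{\phi\in\Phi}\sum_\ell4^\ell\operatorname{dist}_{L^2}(\phi,\Phi_\ell)^2\le C.$$
Each $\phi\in\Phi$ defines the lower layer $\{(u,v)\in\Delta:u+v-1\le\phi(u-v)\}$. Every lower layer has this form up to a null set, and the area between two such layers is at most $\|\phi-\phi'\|_2$.

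Let $A'_\ell$ correspond to a point of $\Phi_\ell$ nearest to the function of $L$. Put $A_\ell=(A'_\ell\cup L_\ell^-)\cap L_\ell^+$. Then $L\triangle A_\ell\subset L\triangle A'_\ell$, which gives (4). ∎

**LEMMA 3.** *Assume (1) with $EY^2\le1$. Put $\Psi_r=r^{3/4}$ if $\beta=2$ and $\Psi_r=2^{r(\beta-2)/2}$ if $\beta\ge3$.*

(a) *If $r\ge1$, $\eta_N\le2^{-r}$, and $I\subset\{1,\dots,N\}$ has at most $\exp(H_r)$ elements, then*
$$E\max_{n\in I}|S_n(\mathscr L)-ES_n(\mathscr L)|\le CN^{1/2}\Psi_r.$$

(b) *For every design,*
$$E\max_{n\le N}\max_{L\in\mathscr L}|S_n(L)|\le CN^{1-1/\beta}(d_N^{1/\beta}+\log2N).$$

**PROOF.** Suppose that $\eta_N\le2^{-r}$. We chain with a truncation that depends on the scale, as in Ossiander (1987). Let $\gamma=r^{-1/4}$ if $\beta=2$ and $\gamma=1$ otherwise. For $1\le\ell\le r$ put
$$a_\ell=N^{1/2}2^{\ell(\beta-2)/2},\qquad\tau_\ell=\gamma a_\ell/H_\ell.$$
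Then $\tau_\ell$ decreases, $N2^{-\ell}H_\ell=a_\ell^2$, $N2^{-\ell}/\tau_\ell=a_\ell/\gamma$, and
$$\gamma\sum_{\ell\le r}a_\ell+a_r/\gamma\le CN^{1/2}\Psi_r.\tag{5}$$
The strip $T_\ell=L_\ell^+\setminus L_\ell^-$ contains $L\triangle A_\ell$. By (2), it contains at most $CN2^{-\ell}$ of the first $N$ design points.

Set $\tau_0=\infty$, $A_0=\varnothing$ and $T_0=\Delta$. Let $X_k^\ell$ be $X_k$ clipped to $[-\tau_\ell,\tau_\ell]$ and then centered. With indicators evaluated at $t_k$,
$$X_k1_L=\sum_{\ell=1}^rX_k^\ell(1_{A_\ell}-1_{A_{\ell-1}})+\sum_{\ell=1}^r(X_k^{\ell-1}-X_k^\ell)(1_L-1_{A_{\ell-1}})+X_k^r(1_L-1_{A_r}).$$
Sum over $k\le n$ and write the result as $S_n(L)=S'_n(L)+S''_n(L)+R_n(L)$.

*The first term.* There are at most $\exp(CH_\ell)$ pairs $(A_{\ell-1},A_\ell)$. Apply Lemma 1(b) to each, with $x$ a large multiple of $yH_\ell$, where $y\ge1$. Outside an event of probability $Ce^{-y}$, for all $n\le N$ and all $L$,
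$$|S'_n(L)|\le Cy\sum_{\ell\le r}\left\{(NH_\ell\,\nu_N(A_\ell\triangle A_{\ell-1}))^{1/2}+\gamma a_\ell\right\}.$$
If $\beta\ge3$, the square root is at most $Ca_\ell$. If $\beta=2$, put $e_\ell=\lambda(L\triangle A_\ell)$. Then $\nu_N(A_\ell\triangle A_{\ell-1})\le e_\ell+e_{\ell-1}+2^{1-r}$, while (4) and Hölder's inequality give $\sum_{\ell=0}^r(2^\ell e_\ell)^{1/2}\le Cr^{3/4}$. In both cases $E\max_{n,L}|S'_n(L)|\le CN^{1/2}\Psi_r$.

*The second term.* Put $\xi_k^\ell=(\min(|X_k|,\tau_{\ell-1})-\tau_\ell)^+$. Then $|X_k^{\ell-1}-X_k^\ell|\le\xi_k^\ell+E\xi_k^\ell$ and $E\xi_k^\ell\le w_\ell/\tau_\ell$, where
$$w_\ell=\int_{\tau_\ell}^{\tau_{\ell-1}}yP[Y>y]\,dy,\qquad\sum_\ell w_\ell\le1.$$
Only points of $T_{\ell-1}$ contribute at level $\ell$. The expected maximal contribution is at most $C(w_\ell a_\ell/\gamma+\gamma a_\ell)$. This is immediate for $\ell=1$ and follows from Lemma 1(c) for $\ell\ge2$. By (5), $E\max_{n,L}|S''_n(L)|\le CN^{1/2}\Psi_r$.

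*Proof of (a).* The remainder may be large, but its maxima are nearly constant. Let
$$R_{n,\pi}=\max\{R_n(L):\pi_r(L)=\pi\}.$$
This is Lipschitz in the variables $X_k^r$ for which $t_k$ lies in the strip of $\pi$. There are at most $\exp(CH_r)$ pairs $(n,\pi)$ with $n\in I$, so Lemma 1(b) gives
$$E\max_{n\in I,\,\pi}|R_{n,\pi}-ER_{n,\pi}|\le Ca_r.$$
Thus (a) holds with the centering $\max_\pi ER_{n,\pi}$. Passing to the mean costs at most a factor 2.

*Proof of (b).* Since $|R_n(L)|\le\sum_{k\le N,\,t_k\in T_r}|X_k^r|$, Lemma 1(c) and the preceding bounds give
$$E\max_{n,L}|S_n(L)|\le C(N^{1/2}\Psi_r+N2^{-r}).$$
Let $\epsilon=C((d_N+1)/N)^{1/\beta}$, with $C\ge1$ as in (3). If $\epsilon\le1/2$, choose $r$ so that $\epsilon\le2^{-r}<2\epsilon$. Then $2^r\le N^{1/\beta}$, and (b) follows. If $\epsilon>1/2$, the trivial bound $N$ suffices. ∎

**PROOF (THEOREM 1).** We may take $EY^2\le1$. Let
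$$Z_N=\max_{n\le N}|S_n(\mathscr L)-ES_n(\mathscr L)|.$$
By (3), $\eta_N$ decays at least as a power of $N$. For large $N$, Lemma 3(a) therefore applies with the least $r$ such that $H_r\ge\log N$. It gives $EZ_N=O(N^{1/2}\psi(N))$.

For $\beta=2$, write $D=D(N)$ and divide $\{1,\dots,N\}$ into at most $2D$ intervals $(n_{i-1},n_i]$ of length at most $2N/D$. The points of each interval have discrepancy $O(D)$. Let $Q_i$ be the maximum of $|S_n(L)-S_{n_{i-1}}(L)|$ over $L$ and over $n$ in the $i$th interval.

Lemma 3(b) gives $EQ_i=O(N^{1/2})$ uniformly in $i$, and Lemma 1(a) gives $\sum_i\operatorname{Var}Q_i\le N$. Hence $E\max_iQ_i=O(N^{1/2})$. Now apply Lemma 3(a) to the endpoints $n_i$, with the least $r$ such that $2^r\ge\log2D$. This yields $EZ_N=O(N^{1/2}\psi(D(N)))$.

Since $D(2n)\le2D(n)$ for large $n$, it remains to show that
$$Z_N-EZ_N=O((N\log\log N)^{1/2})\quad\text{a.s. along }N=2^i.\tag{6}$$
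We use the truncation of de Acosta (1983). Let $\bar X_k$ be $X_k$ clipped at $\pm u_k$, where $u_k=(k/\log\log k)^{1/2}$ for $k\ge16$ and $u_k=u_{16}$ otherwise. Since $\sum_{16\le k\le n}(k\log\log k)^{-1/2}\le Cu_n$,
$$\sum_{k\ge16}\frac{E|X_k-\bar X_k|}{(k\log\log k)^{1/2}}\le CEY^2.$$
By Kronecker's lemma, $\sum_{k\le N}|X_k-\bar X_k|$ is $o((N\log\log N)^{1/2})$, both almost surely and in mean.

Now $Z_N$ is a Lipschitz function of $X_1,\dots,X_N$, so in (6) we may evaluate that function at the $\bar X_k$ instead. Lemma 1(b) with $v=N$, $\tau=u_N$ and $x=2\log\log N$, followed by the Borel–Cantelli lemma, proves (6). ∎

## 3. Construction of the design

We first choose the layers through which the maximizer will be steered. Let $|\cdot|$ denote the maximum norm. For $t=(t^1,\dots,t^\beta)$ use the volume-preserving coordinates
$$x(t)=(t^1-t^\beta,\dots,t^{\beta-1}-t^\beta),\qquad y(t)=\beta^{-1}\sum_it^i-\tfrac12.$$
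Note that $|t-s|\le|y(t)-y(s)|+2|x(t)-x(s)|$. In particular, points with $|x|,|y|\le1/8$ are interior to $\Delta$.

Let $\Phi^*$ be the set of $(2\beta)^{-1}$-Lipschitz functions on $\mathbb R^{\beta-1}$ that vanish outside $[0,1/8]^{\beta-1}$. For $\phi\in\Phi^*$, the function $g(t)=y(t)-\phi(x(t))$ satisfies
$$g(t+a\mathbf 1)=g(t)+a,\qquad g(t)-g(s)\ge|t-s|/(2\beta)\quad\text{if }s\ll t.\tag{7}$$
It follows that $g$ is 1-Lipschitz and that $A(\phi)=\{t\in\Delta:g(t)\le0\}$ is a lower layer. Also $\lambda(A(\phi)\triangle A(\phi'))=\int|\phi-\phi'|$. Let $W$ be Gaussian white noise on $\Delta$.

**LEMMA 4.** *For all large $J$ there are $\phi_1,\dots,\phi_J\in\Phi^*$, not necessarily distinct, with $E\max_jW(A(\phi_j))\ge c\psi(J)$.*

**PROOF.** For $\beta\ge3$, divide $[0,1/8]^{\beta-1}$ into $k^{\beta-1}$ equal cubes, where $k=\lfloor(\log J)^{1/(\beta-1)}\rfloor$. On each cube let $\phi$ be either zero or $(2\beta)^{-1}$ times the distance to the boundary of that cube. This gives at most $J$ functions. The regions under the bumps are disjoint and have volume $ck^{-\beta}$ each. So the expected maximum is $ck^{\beta-1}k^{-\beta/2}\ge c\psi(J)$.

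For $\beta=2$ we use a version of Shor's (1986) construction, together with the following minoration (Talagrand (2014), Section 2.4). There is a universal $c_0>0$ with this property. Suppose that $s_1,\dots,s_p$ are at mutual distance at least $\delta$ in the $L^2$ metric of a centered Gaussian process $G$, and that the finite nonempty set $\Theta_i$ lies within $c_0\delta$ of $s_i$. Then
$$E\max_{\bigcup_i\Theta_i}G\ge c_0\delta(\log p)^{1/2}+\min_iE\max_{\Theta_i}G.\tag{8}$$

Fix an even integer $B\ge2$ with $4/(B-1)\le c_0^2$. Let $r$ be the largest integer with $2^{B^r}\le J$, and put $\theta=1/(16\sqrt r)$. We build a tree of depth $r$ whose root is the zero function. A node at depth $\ell-1$ will be linear on each of the $B^\ell$ equal subintervals of $[0,1/8]$, with absolute slope at most $1/4$ and mean square slope at most $(\ell-1)\theta^2\le1/256$.

For such a node, select $B^\ell/2$ subintervals on which the absolute slope is at most $1/8$. They exist by Chebyshev's inequality. By the Gilbert–Varshamov bound, there are at least $\exp(B^\ell/16)$ sets of selected intervals whose pairwise symmetric differences have at least $B^\ell/8$ members. Each such set defines a child, obtained by adding a tent with slopes $\pm\theta$ on each of its intervals. The added derivative is orthogonal to the old one, so the children have the required properties.

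A tent has area $\theta B^{-2\ell}/256$. Two children therefore differ in $L^1$ by at least $\delta^2=\theta B^{-\ell}/2048$. Every descendant of a child differs from it in $L^1$ by at most
$$\sum_{i>\ell}\theta B^{-i}/512=4\delta^2/(B-1)\le c_0^2\delta^2.$$
By (8), each generation adds at least $c\theta^{1/2}$ to the expected maximum over the leaves. The total is at least $cr^{3/4}\ge c\psi(J)$, and there are at most $2^{B^r}\le J$ leaves. ∎

**LEMMA 5.** *Let the errors be as in Theorem 2, and let $\zeta_k$ be independent standard normal variables. There is a constant $C'$, depending only on the error law, such that for all $J\ge2$, all $I_1,\dots,I_J\subset\{1,\dots,N\}$ and all real $b_1,\dots,b_J$,*
$$E\max_j\Big|\sum_{I_j}X_k-b_j\Big|\ge\frac\sigma2E\max_j\sum_{I_j}\zeta_k-C'N^{1/3}\log J.$$

**PROOF.** Replace each $X_k$ by its conditional expectation given the member of a fixed finite partition of $\mathbb R$ in which it falls. For a suitable partition, the resulting bounded variables have variance $s^2\ge\sigma^2/4$. By Jensen's inequality the left side does not increase.

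Next use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005). The function
$$\omega^{-1}\log\sum_{j,\pm}\exp\Big\{\pm\omega\Big(\sum_{I_j}z_k-b_j\Big)\Big\}$$
is within $\omega^{-1}\log2J$ of the maximum, and its third derivative in each $z_k$ is bounded by $C\omega^2$. With $\omega=N^{-1/3}$, replacing the variables one at a time by $s\zeta_k$ costs at most $C'N^{1/3}\log J$ in all. For symmetric variables, convexity shows that the expectation is smallest when every $b_j$ is zero. ∎

**PROOF (THEOREM 2).** We construct a finite block for each large integer $K$ and then concatenate blocks. Put
$$q=\lfloor K^{1/\beta}(\log K)^{-2}\rfloor,\quad J=\lceil D(K)^{1/(8\beta)}\rceil,\quad m=J^{6\beta},\quad N=3JmK.$$
By admissibility, $\log K\le J\le2K^{1/(8\beta)}$ for large $K$, so $q/J\to\infty$. Take $\phi_1,\dots,\phi_J$ from Lemma 4. Let $g_j$ be the corresponding functions and put $A_j=A(\phi_j)$.

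*Step 1. Sites.* The *sites* are the first $K$ points of the sequence of Halton (1960). They lie in the open cube, no two agree in any coordinate, and the first $n$ have discrepancy at most $C(\log2n)^\beta$. Since $Kq^{-\beta}\ge(\log K)^{2\beta}$, every cell of mesh $1/q$ contains a site. Mark one site in each cell.

Let $\Lambda$ be the set of $z\in(11\beta\mathbb Z)^{\beta-1}$ for which the point with $x=z/q$ and $g_j=0$ lies in the open cube. This set does not depend on $j$, because $\phi_j$ vanishes unless $|x|\le1/8$, and in that case the point is interior. Call the point $p_{jz}$, and let $h_{jz}$ be the marked site of its cell. Put
$$\Gamma_j=\{h_{jz}:z\in\Lambda\},\qquad\Gamma=\bigcup_j\Gamma_j.$$

For fixed $z$, the cells of the sites $h_{jz}$ lie on one diagonal. These sites thus form a chain, which we call a *column*. Different columns are disjoint.

Each $\Gamma_j$ is an antichain. Indeed, $|g_j|\le1/q$ on $\Gamma_j$. If $h_{jz}\ll h_{jz'}$, then (7) gives $|h_{jz}-h_{jz'}|\le4\beta/q$. Hence $|z-z'|\le2q|p_{jz}-p_{jz'}|\le8\beta+4<11\beta$, and $z=z'$.

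*Step 2. The block.* The block runs through the sites in their natural order $3Jm$ times. A visit to $h$ at time $k$ is either *ordinary*, with $t_k=h$, or *displaced*, with
$$t_k=h+\epsilon\{N\mathbf 1+k(1,-1,0,\dots,0)\}.$$
As $k$ ranges over $1,\dots,N$, these possible displaced positions form an antichain above $h$, called the *cloud* of $h$.

Choose $\epsilon>0$ so that $2N\epsilon$ is smaller than $1/q$, than the distance from any site to the boundary of $\Delta$, and than every gap between corresponding coordinates of two sites. Points attached to different sites are then ordered exactly as those sites are.

The first $Jm$ cycles consist of ordinary visits. They are followed by $J$ rounds of $2m$ cycles each. In the first $m$ cycles of round $j$, exactly the visits to $\Gamma_j$ are displaced. In the last $m$, exactly the visits to $\Gamma\setminus\Gamma_j$ are displaced. Let $n_j$ be the midpoint of round $j$. At time $n_j$, the number $v_h$ of displaced visits to $h$ is
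$$v_h=jm\ \text{ on }\Gamma_j,\qquad v_h=(j-1)m\ \text{ on }\Gamma\setminus\Gamma_j,\qquad v_h=0\ \text{ off }\Gamma.\tag{9}$$

Displacement changes the count in any orthant by at most $\beta$ per cycle. Consequently
$$d_n\le C(\log2n)^\beta\quad(n\le K),\qquad d_n\le CJm(\log K)^\beta\le CD(K)\quad(K<n\le N).\tag{10}$$
By (3), both $\eta_N$ and $\eta_{N/3}=\eta_K$ are at most $CK^{-1/\beta}\log K$. This is at most $1/J$ for large $K$.

*Step 3. A maximizer at time $n_j$ cuts most of $\Gamma_j$.* Say that $L$ *cuts* $h$ if it contains some but not all of the cloud of $h$. A lower layer cuts at most one site of each column.

Let $\kappa=EX_1^+>0$. Fix $j$ and consider the visits to $h$ up to time $n_j$. Let $U_h$ be the sum of the errors at ordinary visits and $V_h$ the sum at displaced visits. Let $P_h$ be the sum of $X_k^+-\kappa$ over displaced visits. Put
$$\Xi_j=\max_L\Big|\sum_{h\in L}U_h\Big|+\max_L\Big|\sum_{h\in L}V_h\Big|+2\max_L\Big|\sum_{h\in L}P_h\Big|.$$

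The sites whose clouds are contained in $L$ form the trace of a lower layer on the sites. So do the sites whose clouds meet $L$, and the cut sites are the difference of these two traces. The cloud of a cut site contributes at most $P_h+\kappa v_h$. So if $L$ leaves $u$ sites of $\Gamma_j$ uncut, (9) gives
$$S_{n_j}(L)\le\kappa m(j\,\#\Lambda-u)+\Xi_j.$$

For a lower bound, let $\Sigma$ be the set of sites below or equal to a site of $\Gamma_j$. Take the lower layer generated by $\Sigma$, the clouds of $\Sigma\setminus\Gamma_j$, and the displaced points at $\Gamma_j$ that carry positive errors. Since $\Gamma_j$ is an antichain, this layer contains no other design points, and both $\Sigma$ and $\Sigma\setminus\Gamma_j$ are traces of lower layers. Its sum at time $n_j$ is
$$\sum_\Sigma U_h+\sum_{\Sigma\setminus\Gamma_j}V_h+\sum_{\Gamma_j}P_h+\kappa mj\,\#\Lambda\ \ge\ \kappa mj\,\#\Lambda-\Xi_j.$$
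Every maximizer therefore has $u\le2\Xi_j/(\kappa m)$.

Each of the families $\{U_h\}$, $\{V_h\}$, $\{P_h\}$ is independent and centered. It satisfies (1) with $Y$ the maximal absolute partial sum of $3Jm$ of the relevant terms, and $EY^2\le12Jm\sigma^2$ by Doob's inequality. Lemma 3(b), applied to the $K$ sites, gives
$$E\Xi_j\le C\sigma(Jm)^{1/2}K^{1-1/\beta}\log K\le C\sigma(Jm)^{1/2}q^{\beta-1}J^{2\beta-1}.$$
Summing over $j$ and using $m=J^{6\beta}$, we obtain
$$E\max_j\frac{2\Xi_j}{\kappa m}\le\frac{C\sigma}{\kappa}J^{-1/2}(q/J)^{\beta-1}.\tag{11}$$

*Step 4. A maximizer is close to $A_j$.* Put $\rho=1/J$ and
$$\Omega_j=\{t\in\Delta:|g_j(t)|<\rho\}\cup(\Delta\setminus[2\rho,1-2\rho]^\beta).$$
Let $t\in A_j\setminus\Omega_j$. By (7), $g_j$ vanishes at some point $p$ of the segment from $t+\rho\mathbf 1$ to $(1-\rho)\mathbf 1$. The open ball of radius $\rho$ about $p$ lies in the open cube and above $t$.

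Any point $p'$ with $g_j(p')=0$ and $|x(p')-x(p)|\le\rho/6$ is within $\rho/2$ of $p$. Since $\rho q\to\infty$, at least $c_1(q/J)^{\beta-1}$ sites of $\Gamma_j$ have their clouds in the ball, where $c_1>0$ depends only on $\beta$. If $L$ cuts one of these sites, then $t\in L$.

If instead $t\in\Delta\setminus(A_j\cup\Omega_j)$, use the segment from $t-\rho\mathbf 1$ to $\rho\mathbf 1$. It gives equally many clouds below $t$, and cutting one of their sites forces $t\notin L$.

Thus $u<c_1(q/J)^{\beta-1}$ implies $L\triangle A_j\subset\Omega_j$. Define
$$R_j=\max\{S_{n_j}(L)-S_{n_j}(A_j):L\in\mathscr L,\ L\triangle A_j\subset\Omega_j\}.$$
By (11) and Markov's inequality, with probability tending to one as $K\to\infty$,
$$S_{n_j}(\mathscr L)=S_{n_j}(A_j)+R_j\qquad\text{for all }j\le J.\tag{12}$$

The set $\Omega_j$ is a union of $2\beta+1$ differences of nested lower layers, of total volume at most $C/J$. Since $\eta_N\le1/J$, it contains at most $CN/J$ design points. By Lemma 1(a), $\operatorname{Var}R_j\le C\sigma^2N/J$. Hence
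$$E\max_j|R_j-ER_j|^2\le C\sigma^2N.\tag{13}$$

*Step 5. The sums over the $A_j$ fluctuate.* Let $G_j=(N/3)^{-1/2}\sum_{k\le N/3,\ t_k\in A_j}\zeta_k$. By (2),
$$E(G_i-G_j)^2\ge\lambda(A_i\triangle A_j)-2/J.$$
Add independent normal variables of variance $1/J$ to the $G_j$ and apply the Sudakov–Fernique inequality. With Lemma 4 this gives
$$E\max_jG_j\ge c\psi(J)-(2J^{-1}\log J)^{1/2}.$$
By Jensen's inequality, including the terms with $N/3<k\le n_j$ cannot decrease the expected maximum. Lemma 5 now shows that, for large $K$ and all constants $b'_j$,
$$E\max_j|S_{n_j}(A_j)-b'_j|\ge c\sigma N^{1/2}\psi(J).$$
This maximum has variance at most $N\sigma^2$ by Lemma 1(a), while $\psi(J)\ge c\psi(D(K))\to\infty$. Combining Chebyshev's inequality with (12) and (13), we find that
$$P\Big[\max_j|S_{n_j}(\mathscr L)-b''_j|\ge c\sigma N^{1/2}\psi(D(K))\Big]\to1\qquad(K\to\infty),\tag{14}$$
uniformly in the constants $b''_j$.

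*Step 6. Concatenation.* Join blocks with parameters $K_1<K_2<\cdots$ and lengths $N_i$, chosen so that
$$D(K_i)\ge2D(K_{i-1}),\qquad N_1+\dots+N_{i-1}\le N_i^{1/2}.$$
Discrepancy is subadditive under concatenation, so (10) gives $d_n=O(D(n))$. The design does not depend on the error law.

During block $i$, the earlier blocks change $S_n(\mathscr L)$ by at most the sum of their absolute errors. This sum has mean at most $\sigma N_i^{1/2}$. By (14), the probability that
$$|S_n(\mathscr L)-b_n|\ge c\sigma N_i^{1/2}\psi(D(K_i))\quad\text{for some }n\text{ in block }i\tag{15}$$
tends to one. Hence, almost surely, (15) occurs for infinitely many $i$.

For large $i$ and $n$ in block $i$, admissibility gives $n\le2N_i\le K_i^2$ and
$$D(n)\le(2N_i/K_i)D(K_i)\le D(K_i)^2.$$
So $\psi(D(n))\le C\psi(D(K_i))$, and the theorem follows. ∎

**PROOF (COROLLARY).** Sufficiency follows from Theorem 1. If the condition fails, choose the $K_i$ in Step 6 so that also $\psi(D(K_i))/(\log\log K_i)^{1/2}\to\infty$. Since $n\le2N_i\le K_i^2$ in block $i$, (15) shows that the iterated logarithm bound fails almost surely, for every centering. ∎

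## 4. Integral regression functions

Let $\mu$ be a bounded measurable regression function on $\Delta$, so that the observation at $t_k$ is $\mu(t_k)+X_k$. On lower layers, the integral regression function and Brunk's estimator become
$$M(L)=\int_L\mu\,d\lambda,\qquad M_n(L)=n^{-1}\sum_{k\le n,\ t_k\in L}(\mu(t_k)+X_k).$$
Let $\mathscr E_n=\sup_{L\in\mathscr L}\{M_n(L)-M(L)\}$ be the largest overestimate.

**THEOREM 3.** *Let $0<\delta<1$. If (1) holds and $\sup_t|F_n(t)-F(t)|=O(n^{-\delta})$, then*
$$\mathscr E_n-E\mathscr E_n=O(n^{-1/2}\psi(n))\quad\text{a.s.}$$
*There is a design satisfying this condition for which $O$ cannot be replaced by $o$ when $\mu=0$ and the errors are identically distributed with finite positive variance.*

**PROOF.** We have $n\mathscr E_n=\sup_L\{S_n(L)+f_n(L)\}$, where each $f_n$ is bounded and nonrandom. In the proof of Lemma 3(a), add $f_n(L)$ to $R_n(L)$ in the definition of $R_{n,\pi}$. Its Lipschitz property is unaffected, so that lemma holds with $n\mathscr E_n$ in place of $S_n(\mathscr L)$. The proof of the first assertion of Theorem 1 then applies unchanged. The last assertion is Theorem 2 with $D(n)=n^{1-\delta}$. ∎
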